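# Optimal Monte Carlo estimation for Bayesian leave-one-out cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian leave-one-out cross-validation (LOO-CV) requires $n$ predictive densities, usually estimated by Monte Carlo. Silva and Zanella proved that sampling from a mixture of the LOO posteriors gives finite asymptotic variances under an integrability condition. These variances can nevertheless be arbitrarily large. We determine the smallest achievable error and construct an adaptive estimator that attains it, at the same order of cost per draw and with no integrability condition. With $S$ independent draws, its average mean squared error is at most $(V_*+o(1))/S$. The constant $V_*$ never exceeds the average asymptotic variance of any mixture, nor $(1+\sqrt n)^2$. We give a finite-sample form of this bound, and matching lower bounds for all algorithms that access the prior only through reweighted draws. We also find the exact growth exponents in Gaussian regression when sample size and dimension diverge together. There the critical leverage is $1/4$ rather than $1/2$, and above it every mixture is suboptimal by a power of $n$.

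## 1 Introduction

Let $y=(y_1,\dots,y_n)$ be observations that are independent given a parameter $\theta$, so that

$$p(\theta,y)=p(\theta)\prod_{i=1}^n p(y_i|\theta).$$

Writing $y_{-i}$ for the data without $y_i$, LOO-CV scores this model through

$$\mu_i=p(y_i|y_{-i}),\qquad \psi=\sum_{i=1}^n\log\mu_i .$$

We ask how accurately these quantities can be computed from $S$ Monte Carlo draws.

The classical method reweights draws from the full posterior (Gelfand et al., 1992). Its variance can be infinite (Peruggia, 1997; Epifani et al., 2008). Silva and Zanella (2024), henceforth SZ, draw instead from a mixture of the LOO posteriors. Their main result, Theorem 3.1.1, gives finite asymptotic variances whenever $\mu_i>0$ and $\int p(y_i|\theta)p(\theta|y)d\theta<\infty$ for all $i$. It does not say how far these variances are from the best possible, and their Theorem 3.2.5 shows that they can diverge with the dimension at fixed $n$. SZ leave open what happens when $n$ also diverges.

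We strengthen their theorem in three ways.

1. We give an estimator with finite-sample error bounds for every model in which the $\mu_i$ are well defined. The leading constants are $O(n)$ uniformly over models.
2. We show that its average error is asymptotically optimal at every model, constant included, against arbitrary adaptive sampling. We also obtain finite-sample minimax rates under moment conditions.
3. We determine how the classical, mixture and optimal variances grow in Gaussian regression as $n$ and the dimension diverge.

Section 2 defines the estimator and Section 3 states the results. Section 4 treats the total $\psi$, and Section 5 discusses limitations. All proofs are in the Supplement. As in the theory of SZ, draws from each proposal are exact and independent. We write $d$ for the dimension of $\theta$ and $|x|_n=(n^{-1}\sum_i x_i^2)^{1/2}$ for $x\in\mathbb R^n$. A bar denotes an average over $i=1,\dots,n$.

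### 1.1 Earlier work on LOO-CV and normalizing constants

Other remedies for unstable LOO weights include Pareto smoothing (Vehtari et al., 2017) and moment matching (Paananen et al., 2021). Most recently, Vehtari and Bockting (2026) introduced a balanced version of the mixture, a bridge sampling estimator and error diagnostics, which they evaluate experimentally.

Each $\mu_i$ is a ratio of normalizing constants. For a single ratio, Chen and Shao (1997) found the best importance distribution and proposed a two-stage approximation to it. Guédon et al. (2024) reach the same asymptotic variance by stochastic approximation, under regularity and moment conditions. Root-sum-of-squares proposals for several integrals are also known (Hesterberg, 1988; Llorente and Martino, 2025, Section 4.2). The ideal proposal behind (3) below is thus an instance of a standard formula. What we add is a way to attain its variance with unknown $\mu_i$ and finite-sample guarantees, lower bounds that reach beyond importance sampling, and the high-dimensional analysis.

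We borrow defensive components from Hesterberg (1995), and iterative tuning of normalizing constants from free energy computation (see Tan, 2017). Our lower bounds treat the baseline measure as unknown, following Kong et al. (2003), and use the van Trees argument (Gill and Levit, 1995). For the sample complexity of estimating one normalizing constant from a fixed proposal, see Chatterjee and Diaconis (2018) and Block and Shetty (2026).

## 2 Computing the leave-one-out predictive densities

Put $f_0(\theta)=p(\theta)p(y|\theta)$ and $f_i(\theta)=p(\theta)p(y_{-i}|\theta)$. Our only standing assumption is

$$0<\int f_i\,d\theta<\infty,\qquad i=0,\dots,n. \tag{A0}$$

It says that the full posterior $p_0\propto f_0$ and the LOO posteriors $p_i\propto f_i$ exist. Likelihoods may vanish or be unbounded.

Since $\mu_i=\int f_0/\int f_i$, draws $\theta_s$ from a density $q$ that is positive wherever some $f_i$ is positive give the estimator

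$$\hat\mu_i^{(q)}=\frac{\sum_s f_0(\theta_s)/q(\theta_s)}{\sum_s f_i(\theta_s)/q(\theta_s)}. \tag{1}$$

The asymptotic variance of its logarithm is

$$AV_i(q)=\int\frac{(p_i-p_0)^2}{q}\,d\theta. \tag{2}$$

The classical estimator takes $q=p_0$, and SZ take $q_{mix}\propto\sum_{i=1}^n f_i$. We denote their variances by $AV_i^{(post)}$ and $AV_i^{(mix)}$.

Define

$$D=\big|(p_i-p_0)_{i=1}^n\big|_n,\qquad V_*=\Big(\int D\,d\theta\Big)^2. \tag{3}$$

We have $\overline{AV}(q)=\int D^2/q$ and $D\le p_0+n^{-1/2}\sum_{i=1}^n p_i$. Applying Cauchy–Schwarz to the first relation and integrating the second gives

$$V_*\le\overline{AV}(q)\ \text{ for every }q,\qquad V_*\le(1+\sqrt n)^2. \tag{4}$$

The ideal proposal $q\propto D$ cannot be used directly, because it depends on all the unknown $\mu_i$.

### 2.1 Adaptive root-mean-square estimators

For a vector of guesses $a\in(0,\infty)^n$ and $\delta\in(0,1]$, let

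$$q_{a,\delta}\;\propto\;\delta f_0+\big|(a_if_i-f_0)_{i=1}^n\big|_n .$$

When the likelihoods are positive, this reads

$$q_{a,\delta}(\theta)\propto p(\theta|y)\left\{\delta+\Big[\frac1n\sum_{i=1}^n\Big(\frac{a_i}{p(y_i|\theta)}-1\Big)^2\Big]^{1/2}\right\}.$$

A *round* with inputs $(a,\delta,m)$ takes $m$ draws from $q_{a,\delta}$. For each $i$, it returns the projection of (1) onto $[a_i/(1+\delta),\,a_i(1+\delta)]$. If (1) is $0/0$, it returns $a_i$.

Given a budget $S$, an integer $L\ge1$ and $\delta\in(0,1]$, the estimator is computed as follows.

- (i) Set $a_i=2^{-L}$ for all $i$, and $m=\lfloor\delta S/(4L)\rfloor$.
- (ii) Repeat $2L$ times: replace $a$ by the output of a round with inputs $(a,1,m)$.
- (iii) Return the output $\hat\mu$ of a round with inputs $(a,\delta,S-2Lm)$.

The *default tuning* is $L=\lceil\log S\rceil$ and $\delta=S^{-3/10}$. It uses no information about the model.

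**Remark 1 (Cost).** Each draw needs $\Theta(n)$ operations beyond the evaluation of the likelihood terms, as for $q_{mix}$. There are $2L+1$ proposals instead of one, but step (ii) uses at most a fraction $\delta/2$ of the draws.

No single fixed reweighting of the prior has uniformly bounded variance. Take $n=1$, $\theta\in\{0,1\}$, likelihood $p(y_1|\theta)=\theta$, and $q\propto F(\theta)p(\theta)$ with $F>0$ fixed. Then $AV_1(q)\ge(1-\mu_1)^2/q(1)$, which diverges as the prior mass $\mu_1$ of $\theta=1$ tends to zero.

**Remark 2 (Why we project).** Finite asymptotic variance does not imply finite mean squared error on the log scale. Take $n=1$, a uniform prior on $(0,1)$ and likelihood $\exp(-e^{1/\theta})$, so that $q_{mix}$ is the prior. With probability $\epsilon^S$ all draws lie below $\epsilon$, and then $\log\hat\mu_1^{(q_{mix})}\le-e^{1/\epsilon}$. Letting $\epsilon\to0$ shows that the mean squared error is infinite for every $S$. The mean squared error expansion in Theorem 3.1.1 of SZ therefore needs a further condition. Their bound on (2) is unaffected.

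## 3 Analysis of the estimator

For any estimator, let $MSE_i=\mathbb E[(\log\hat\mu_i-\log\mu_i)^2]$, with the data held fixed.

### 3.1 Error bounds for every model

**Theorem 3.1.1.** *There is a universal constant $C$ with the following property. Assume (A0), $L\ge\max_i|\log_2\mu_i|$, $S\ge3$ and*

$$S\ge C L\,\delta^{-3}\sqrt{n(1+V_*)}\,\log S. \tag{5}$$

*Then the estimator of Section 2.1 satisfies*

$$\overline{MSE}\le\frac{V_*+C\sqrt\delta\,(1+V_*)}{S},\qquad \max_i MSE_i\le\frac{2\sqrt{nV_*}+C\sqrt{\delta n(1+V_*)}}{S}.$$

*In particular, under (A0) alone, the default tuning gives*

$$\limsup_{S\to\infty}S\,\overline{MSE}\le V_*\le\overline{AV}^{(mix)},\qquad \limsup_{S\to\infty}S\max_i MSE_i\le2(n+\sqrt n).$$

For comparison, the proof in SZ gives

$$AV_i^{(mix)}\le\pi_i^{-1}\Big(1+\mu_i^{-1}\int p(y_i|\theta)p_0\,d\theta\Big),\qquad \pi_i=\frac{\mu_i^{-1}}{\sum_j\mu_j^{-1}}.$$

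The average of these bounds is at least $2n$ in every model, and it can be arbitrarily large or infinite. Our bound $2(n+\sqrt n)$ holds for each observation in every model. This includes the diffuse-prior regressions of Theorem 3.2.5(a) of SZ, where the variances of both the mixture estimator and brute-force refitting diverge with $d$.

### 3.2 Optimality among sampling algorithms

Inequality (4) only compares estimators of the form (1). We now allow much more freedom.

A *sampling algorithm* knows the likelihood functions and may be randomized. At each step $s=1,\dots,S$, it uses the earlier draws to choose a function $F_s\ge0$ with $0<\int F_s(\theta)p(\theta)d\theta<\infty$. It then receives a draw from the density proportional to $F_s(\theta)p(\theta)$. Its output is arbitrary, but it has no other access to the prior.

This class contains our estimator, refitting, Pareto smoothing, tempering, bridge sampling between $p_0$ and the $p_i$, and mixtures with fixed or learned weights. It excludes methods that use values of the prior density in the estimator, such as moment matching and analytic integration.

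For a family $\mathcal M$ of models, let $R_S(\mathcal M)$ be the infimum of $\sup_{\mathcal M}\overline{MSE}$ over sampling algorithms. Given a model, let $\mathcal N_\epsilon$ consist of the models with the same likelihoods and with prior proportional to $e^{\varphi(\theta)}p(\theta)$, where $\sup|\varphi|\le\epsilon$.

**Theorem 3.2.1.** *Under (A0), for every $\epsilon>0$,*

$$V_*\le\liminf_{S\to\infty}S\,R_S(\mathcal N_\epsilon)\le\limsup_{S\to\infty}S\,R_S(\mathcal N_\epsilon)\le\Big(\sqrt{V_*}+(e^{2\epsilon}-1)(1+\sqrt n)\Big)^2.$$

Letting $\epsilon\to0$ shows that $V_*$ is the exact local minimax constant at every model.

We next keep $S$ finite. For positive likelihoods, let $W_i=p_i/p_0$ be the classical weights, and write $\mathbb E_0$ for expectation under $p_0$. For $r\in(1,2]$, $M\ge2$ and an integer $L\ge2$, let $\mathcal M(r,M,L)$ consist of all such models with $n$ observations satisfying

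$$\frac1n\sum_{i=1}^n\mathbb E_0W_i^r\le M,\qquad \max_i|\log_2\mu_i|\le L.$$

When $r<2$, the classical weights may have infinite variance.

**Theorem 3.2.2.** *There are universal constants $c,C>0$ such that the following hold for $n\ge2$ and $S\ge3$.*

*(a) $R_S(\mathcal M(r,M,L))\ge c\,\min\{S,n^{1/r}\}^{2-r}/S$.*

*(b) If $S\ge CL(Mn)^{1/r}\log S$, our estimator with $\delta=1$ has $\overline{MSE}\le CM^{2/r}n^{2/r-1}/S$ throughout the class.*

*(c) The classical estimator, projected onto $[2^{-L},2^L]$, has $\overline{MSE}\le CL^2MS^{1-r}$ throughout the class.*

For fixed $M$ and $L$, the rate in (a) is therefore sharp, apart from a logarithmic factor when $n^{1/r}\le S\lesssim n^{1/r}\log n$. The theorem also explains condition (5). With fewer than $n^{1/r}$ draws, no sampling algorithm improves on the worst-case rate of the classical estimator.

### 3.3 Regression with many observations and many parameters

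#### 3.3.1 A transition at leverage one quarter

Consider the model

$$y\,|\,\theta\sim N(X\theta,\sigma^2I_n),\qquad\theta\sim N(\theta_0,\Sigma), \tag{6}$$

where $\sigma$ is fixed, while $d$, $X$, $\theta_0$ and $\Sigma$ may depend on $n$. Let $H=X(X^TX+\sigma^2\Sigma^{-1})^{-1}X^T$ be the Bayesian hat matrix. We assume that, for some $h\in(0,1)$,

$$\max_{i,j}\big|H_{ij}-h\,\mathbf 1\{i=j\}\big|\to0\qquad\text{as }n\to\infty. \tag{H}$$

Lemma S.4 verifies (H) for independent $N(0,\tau^2)$ covariates with prior variance proportional to $1/d$, whenever $n/d\to\gamma\in[0,\infty)$. Both $d\asymp n$ and $d\gg n$ are thus covered.

Let $\overline{AV}^{(best)}$ be the infimum of $\overline{AV}(q)$ over all mixtures $q=\sum_{j=0}^n\pi_jp_j$. The weights may depend on the data and on the unknown $\mu_i$.

**Theorem 3.3.1.** *Assume (6) and (H), and let $y$ follow its marginal distribution under (6). Put $\Delta=\max\{4h-1,0\}$. Then, as $n\to\infty$:*

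*(a) $V_*=n^{\Delta/(1+2\sqrt h)+o_P(1)}$;*

*(b) both $\overline{AV}^{(mix)}$ and $\overline{AV}^{(best)}$ equal $n^{\Delta/(1+2h)+o_P(1)}$;*

*(c) if $h<1/2$, then $\overline{AV}^{(post)}=n^{\Delta/(1-2h)+o_P(1)}$.*

SZ, extending Peruggia (1997), show that $AV_i^{(post)}$ is finite exactly when $H_{ii}<1/2$. As $n$ grows, the difficulty starts earlier: even the optimal variance grows polynomially once $h>1/4$.

Part (b) shows that the weights of SZ already have the best exponent among mixtures. Since $\sqrt h>h$, our estimator improves that exponent for every $h\in(1/4,1)$.

The optimal rate does not require a very large budget. Take $L=\lceil2\log_2n\rceil$ and fix $\delta$ and $\epsilon>0$. With probability tending to one, Theorem 3.1.1 then applies to every $S\ge n^{\max\{\sqrt h,1/2\}+\epsilon}$, and in particular to every $S\ge n$.

#### 3.3.2 The effect of an outlier

The gain is much larger if even one observation is badly fitted. Let

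$$z_i=\frac{y_i-\mathbb E[y_i|y_{-i}]}{\operatorname{sd}(y_i|y_{-i})}$$

be the standardized LOO residuals under (6), and let $z_*=\max_i|z_i|$.

**Proposition 3.3.2.** *Assume (6) and (H), and take any sequence of data sets with $z_*^2/\log n\to\infty$. Then*

$$\min_iAV_i^{(mix)}\ge\exp\{(h/2-o(1))z_*^2\}.$$

One outlier therefore makes all $n$ mixture variances superpolynomial. On the same data, Theorem 3.1.1 with $L$ of order $z_*^2$ gives $\max_iMSE_i=O(n/S)$ once $S/\log S$ exceeds a constant times $nz_*^2$.

#### 3.3.3 Other likelihoods

Polynomial growth does not occur when the log-likelihood is concave with bounded slope and the linear predictors have bounded prior variance. Logistic regression is an example, with $\beta=1$ below.

**Proposition 3.3.3.** *Let $\theta\sim N(\theta_0,\Sigma)$, and let $\log p(y_i|\theta)$ be a concave, $\beta$-Lipschitz function of $x_i^T\theta$. If $x_i^T\Sigma x_i\le s^2$ for all $i$, then for every $n$, $d$, design and response,*

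$$V_*\le\max_iAV_i^{(mix)}\le2e^{5\beta^2s^2}.$$

## 4 Extension to the total criterion

If only $\psi$ is wanted, errors in different terms can cancel, and a different final round is appropriate. After step (ii), put $\bar f=n^{-1}\sum_ia_if_i$. Apply step (iii) to the single ratio $\int f_0/\int\bar f$, with guess $1$, and call the output $\hat\nu$. Define

$$\hat\psi=\sum_{i=1}^n\log a_i+n\log\hat\nu,\qquad V_\psi=\Big(\int\Big|\sum_{i=1}^n(p_i-p_0)\Big|\,d\theta\Big)^2\le4n^2.$$

**Proposition 4.1.** *Under (A0), the default tuning gives $\limsup_{S\to\infty}S\,\mathbb E(\hat\psi-\psi)^2\le V_\psi$. Conversely, for every $\epsilon>0$, any sequence of sampling algorithms with outputs $\tilde\psi$ satisfies*

$$\liminf_{S\to\infty}S\sup_{\mathcal N_\epsilon}\mathbb E(\tilde\psi-\psi)^2\ge V_\psi .$$

## 5 Discussion

The number $V_*$ measures the difficulty of computing the LOO predictive densities by sampling. It can be attained without knowing the answer in advance, and its size is controlled by $n$ alone.

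The results have three limitations. First, they count exact draws. We do not bound the mixing time of a Markov chain for $q_{a,\delta}$, and we report no simulations. Second, the constants and the $o(1/S)$ remainder are not optimized. Third, optimality concerns the average error or the total $\psi$. A mixture that concentrates on one observation may still estimate that particular term more accurately.

# Supplementary material: proofs

## S.1 Proof of Theorem 3.1.1

Write $v=\sqrt{V_*}$ and $\kappa=1+\delta$. For a round with inputs $(a,\delta,m)$, put $c_i=a_i/\mu_i$. Since $f_0=p(y)p_0$ and $a_if_i=p(y)c_ip_i$, the proposal is $q=G/Z$, where

$$G=\delta p_0+\big|(c_ip_i-p_0)_i\big|_n,\qquad Z=\int G\,d\theta.$$

All the $p_i$ vanish where $G$ does. Hence

$$\hat P_i=\frac1m\sum_{s=1}^m \frac{p_i(\theta_s)}{q(\theta_s)},\qquad i=0,\dots,n,$$

has mean one. Before projection, the estimate of $\mu_i$ is $\mu_i\hat P_0/\hat P_i$. Note that $\hat P_0>0$ implies $\hat P_i>0$.

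**Lemma S.1.** *Suppose that $c_i\in[1/\kappa,\kappa]$ for all $i$, and put $B(w)=\kappa^4(v+2\delta)(\sqrt w+2\sqrt\delta)^2$. For every $m\ge1$, the output of the round satisfies*

$$m\,\overline{MSE}\le B(v),\qquad m\max_i MSE_i\le B(2\sqrt n).$$

*Proof.* Both $|c_i-1|$ and $|c_i^{-1}-1|$ are at most $\delta$. The identities

$$c_ip_i-p_0=c_i(p_i-p_0)+(c_i-1)p_0,\qquad p_i-p_0=c_i^{-1}(c_ip_i-p_0)+(c_i^{-1}-1)p_0$$

give $G\le\kappa D+2\delta p_0$ and $D\le\kappa G$. Thus $Z\le\kappa(v+2\delta)$ and $|p_i-p_0|\le\kappa\sqrt n\,G$. Using also $\delta p_0\le G$, we obtain

$$m\,\mathbb E\big|(\hat P_i-\hat P_0)_i\big|_n^2=Z\int\frac{D^2}{G}\le\kappa Zv,$$

$$m\,\mathbb E(\hat P_i-\hat P_0)^2\le\kappa Z\sqrt n\int|p_i-p_0|\le2\kappa Z\sqrt n,\qquad m\,\mathbb E(\hat P_0-1)^2\le \frac Z\delta.$$

Let $x_i=\mu_i/\hat\mu_i\in[\kappa^{-2},\kappa^2]$. If $\hat P_0>0$, then $x_i$ is the projection of $\hat P_i/\hat P_0$ onto an interval containing $1$. Therefore $\hat P_0|x_i-1|\le|\hat P_i-\hat P_0|$, and this also holds when $\hat P_0=0$. Moreover,

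$$|\log x_i|\le\frac{|x_i-1|}{\sqrt{x_i}}\le\kappa|x_i-1|,\qquad|\log x_i|\le2\delta.$$

Since $1\le\hat P_0+|\hat P_0-1|$, it follows that

$$|\log x_i|\le\kappa|\hat P_i-\hat P_0|+2\delta|\hat P_0-1|.$$

By Minkowski's inequality, the two quantities in the statement are at most $Z(\kappa^{3/2}\sqrt w+2\sqrt\delta)^2\le B(w)$, with $w=v$ and $w=2\sqrt n$ respectively. ∎

**Lemma S.2.** *Let $L\ge\max_i|\log_2\mu_i|$ and $K=2\sqrt n(1+v)$. After step (ii), all $c_i$ lie in $[1/\kappa,\kappa]$, except with probability at most*

$$4L(n+1)\exp\{-m\delta^2/(405K)\}.$$

*Proof.* Condition on the past at a round of step (ii), and suppose that all $c_i\le2$. In this round $G=p_0+|(c_ip_i-p_0)_i|_n$. Hence $G\le2p_0+2D$, $p_0\le G$ and $c_ip_i\le\sqrt n\,G$.

The variables $p_0/q$ and $c_ip_i/q$ therefore lie in $[0,K]$. Their means are at most $2$, so their variances are at most $2K$. Put $\epsilon=\delta/9$. By Bernstein's inequality,

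$$|\hat P_0-1|\le\epsilon,\qquad c_i|\hat P_i-1|\le\epsilon\quad(i=1,\dots,n), \tag{7}$$

except with probability at most $2(n+1)\exp\{-m\epsilon^2/(5K)\}$.

The updated value $c_i'$ is the projection of $u_i=\hat P_0/\hat P_i$ onto $[c_i/2,2c_i]$. Assume (7).

If $c_i<1/3$, then $c_i\hat P_i\le4/9$ and $\hat P_0\ge8/9$. So $u_i\ge2c_i$ and $c_i'=2c_i$.

If $c_i\ge1/3$, then

$$\frac1\kappa\le\frac{1-\epsilon}{1+3\epsilon}\le u_i\le\frac{1+\epsilon}{1-3\epsilon}\le\kappa.$$

For $c_i\in[1/3,1/2)$, this gives $c_i'=\min\{u_i,2c_i\}\in[1/2,2]$. For $c_i\in[1/2,2]$, the projection interval contains $1$, so $c_i'\in[1/\kappa,\kappa]$.

In every case, $\min\{2c_i,1/2\}\le c_i'\le2$. Initially $c_i\in[2^{-2L},1]$. If (7) holds in every round, then all $c_i\in[1/2,2]$ after $2L-1$ rounds, and the last round places them in $[1/\kappa,\kappa]$. A union bound over the first round in which (7) fails completes the proof. ∎

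*Proof of Theorem 3.1.1.* Take $C\ge10^5$ in (5). Then $m\ge\delta S/(8L)$. Since $K\le3\sqrt{n(1+V_*)}$, the failure probability in Lemma S.2 is at most $4L(n+1)S^{-10}$.

We always have $|\log_2(\hat\mu_i/\mu_i)|\le4L+1$, so each squared logarithmic error is at most $13L^2$. Condition (5) implies $L\le10^{-5}S$ and $n\le S^2$. Failure therefore contributes at most $S^{-5}$ to each $MSE_i$.

The last round uses at least $(1-\delta/2)S\ge S/\kappa$ draws. Conditioning on step (ii) and applying Lemma S.1 gives

$$S\,\overline{MSE}\le\kappa B(v)+S^{-4},\qquad S\,MSE_i\le\kappa B(2\sqrt n)+S^{-4}.$$

For $\delta\le1$, expanding $B$ shows that $\kappa B(w)\le vw+C'\sqrt\delta(1+v)(1+w)$, with $C'$ universal. Also, $S^{-4}\le\sqrt\delta$ by (5). The finite-sample bounds follow after enlarging $C$.

For a fixed model, the default tuning satisfies the hypotheses for all large $S$, and $\delta\to0$. The limits then follow from (4). ∎

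## S.2 Proofs of Theorems 3.2.1 and 3.2.2

The next lemma adapts the van Trees argument to sampling algorithms. It rests on one fact: under the perturbations below, the Fisher information of a draw has trace at most one, whatever proposal is used.

**Lemma S.3.** *Let $\phi(\theta)\in\mathbb R^k$ satisfy $\|\phi\|\le1$. For $u\in U=[-t,t]^k$, take the prior proportional to $e^{u^T\phi(\theta)}p(\theta)$. Let $\Psi:U\to\mathbb R^k$ be continuously differentiable, with $|\operatorname{div}\Psi|\ge\Gamma$ on $U$. The output $\hat\Psi$ of any sampling algorithm satisfies*

$$\sup_{u\in U}\mathbb E_u\|\hat\Psi-\Psi(u)\|^2\ge\frac{\Gamma^2}{S+k\pi^2/t^2}.$$

*Proof.* We may assume that the left side is finite and $\Gamma>0$. Let $q_s\propto F_s(\theta)p(\theta)$. Relative to $u=0$, the joint law of the algorithm's random seed and its draws has density

$$\mathcal L_u=\prod_{s=1}^S\frac{e^{u^T\phi(\theta_s)}}{\int e^{u^T\phi}q_s\,d\theta}.$$

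This density, its reciprocal and its gradient are bounded. The score is

$$\nabla\log\mathcal L_u=\sum_{s=1}^S\big\{\phi(\theta_s)-\mathbb E_u[\phi(\theta_s)\mid\text{past}]\big\}.$$

Its summands are martingale differences. So it has mean zero and expected squared norm at most $S$.

Give $u$ the density $w(u)=\prod_jt^{-1}\cos^2(\pi u_j/(2t))$. This vanishes on the boundary of $U$ and satisfies $\int\|\nabla\log w\|^2w=k\pi^2/t^2$. Under the joint law, integration by parts in $u$ gives

$$\mathbb E\big[(\hat\Psi-\Psi(u))^T\nabla\log(w\mathcal L_u)\big]=\mathbb E[\operatorname{div}\Psi(u)].$$

The divergence has constant sign, so the right side has absolute value at least $\Gamma$. Since the score is centered given $u$, we have $\mathbb E\|\nabla\log(w\mathcal L_u)\|^2\le S+k\pi^2/t^2$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 3.2.1.* Take $k=n$ and $\phi_i=(p_0-p_i)/(\sqrt n\,D)$, with $\phi=0$ where $D=0$. For $t\le\epsilon/\sqrt n$, the perturbed models belong to $\mathcal N_\epsilon$. Their log predictive densities are

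$$\Psi_i(u)=\log\mu_i+\log\int e^{u^T\phi}p_0\,d\theta-\log\int e^{u^T\phi}p_i\,d\theta. \tag{8}$$

These functions are smooth, and

$$\operatorname{div}\Psi(0)=\sum_i\int\phi_i(p_0-p_i)\,d\theta=\sqrt{nV_*}.$$

Apply Lemma S.3, divide by $n$, let $S\to\infty$, and then let $t\to0$. This proves the lower bound.

A model in $\mathcal N_\epsilon$ has posteriors $\tilde p_i$ with $|\tilde p_i-p_i|\le(e^{2\epsilon}-1)p_i$. Its value of $\sqrt{V_*}$ therefore exceeds the original by at most $(e^{2\epsilon}-1)(1+\sqrt n)$. Its log predictive densities differ from the original ones by at most $2\epsilon$. So Theorem 3.1.1, with the default tuning, applies uniformly on $\mathcal N_\epsilon$ for large $S$, and gives the upper bound. ∎

*Proof of Theorem 3.2.2. Part (a).* Put

$$\lambda=\min\{S,n^{1/r}\}\ge\sqrt2,\qquad k=\lfloor\lambda\rfloor,\qquad N=\lfloor n/\lambda^r\rfloor\ge \frac{n}{2\lambda^r}.$$

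Since $kN\le n$, we can choose $k$ disjoint groups of $N$ observations. Let $\theta\in\{0,1,\dots,k\}$. Every observation is a Bernoulli success, with likelihood $1/\lambda$ if it belongs to group $\theta$ and likelihood $1$ otherwise.

Choose the prior so that the posterior has mass $1/2$ at $0$ and mass $1/(2k)$ at each other point. Apply the perturbation of Lemma S.3 with $\phi_j=\mathbf 1\{\theta=j\}$ and $t=\log2$. The posterior mass at $j\ge1$ becomes

$$Q_j=\frac{e^{u_j}}{k+\sum_le^{u_l}}\in\Big[\frac1{6k},\frac4{3k}\Big],\qquad\text{with }1-Q_j\ge\frac13.$$

For $i$ in group $j$, we have $\mu_i^{-1}=1+(\lambda-1)Q_j\in[1,7/3]$ and $\mathbb E_0W_i^r\le1+\lambda^rQ_j$. For the remaining observations, $\mu_i=W_i=1$. The average $r$th moment is at most $1+N\lambda^r/n\le2$, so all these models belong to the class.

Let $\Psi_j=-\log(1+(\lambda-1)Q_j)$. Then

$$|\operatorname{div}\Psi|=\sum_{j=1}^k\frac{(\lambda-1)Q_j(1-Q_j)}{1+(\lambda-1)Q_j}\ge\frac{\lambda-1}{42}\ge\frac\lambda{168}.$$

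Given an algorithm, let $\hat\Psi_j$ be the average of $\log\hat\mu_i$ over group $j$. Jensen's inequality gives $\overline{MSE}\ge(N/n)\,\mathbb E\|\hat\Psi-\Psi\|^2$. Since $k\le S$, Lemma S.3 bounds the worst-case risk below by $c\lambda^{2-r}/S$.

*Part (b).* As $r\le2$, we have $D/p_0\le1+n^{-1/2}(\sum_iW_i^r)^{1/r}$. Write $M_r=n^{-1}\sum_i\mathbb E_0W_i^r\ge1$. By Jensen's inequality,

$$V_*\le\big(1+n^{-1/2}(nM_r)^{1/r}\big)^2\le4M_r^{2/r}n^{2/r-1}. \tag{9}$$

Now apply Theorem 3.1.1 with $\delta=1$.

*Part (c).* Let $\hat W_i$ be the sample mean of $W_i$ under $p_0$. Then $x_i=\mu_i/\hat\mu_i$ is the projection of $\hat W_i$ onto a subinterval of $[4^{-L},4^L]$ containing $1$. Treating $|x_i-1|\le1/2$ and $|x_i-1|>1/2$ separately gives

$$(\log x_i)^2\le8L^2|\hat W_i-1|^r.$$

For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) prove that $\mathbb E|\sum_sY_s|^r\le2\sum_s\mathbb E|Y_s|^r$. Hence $\mathbb E|\hat W_i-1|^r\le2S^{1-r}(1+\mathbb E_0W_i^r)$. Averaging over $i$ proves the claim. ∎

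## S.3 Proofs for the regression models

**Lemma S.4.** *Let $X$ have independent $N(0,\tau^2)$ entries, let $\Sigma=(c/d)I_d$ with $c,\tau>0$ fixed, and let $n/d\to\gamma\in[0,\infty)$. Then (H) holds almost surely, with*

$$h=\int\frac{bx}{1+bx}\,\nu_\gamma(dx),\qquad b=\frac{c\tau^2}{\sigma^2}.$$

*Here $\nu_\gamma$ is the Marchenko–Pastur law with mean one and ratio $\gamma$, and $\nu_0$ is the point mass at $1$.*

*Proof.* Put $Y=(c/(\sigma^2d))^{1/2}X$ and $R=(I+YY^T)^{-1}=I-H$. The derivative of $R$ in direction $A$ is $-R(AY^T+YA^T)R$. Since $\|R\|\le1$ and $\|Y^TR\|\le1/2$, each entry of $H$ is a $1$-Lipschitz function of $Y$. Gaussian concentration gives

$$\mathbb P(|H_{ij}-\mathbb EH_{ij}|>\epsilon)\le2e^{-d\epsilon^2/(2b)}.$$

By rotation invariance, $\mathbb EH=(n^{-1}\mathbb E\operatorname{tr}H)I$. The empirical spectral distribution of $XX^T/(\tau^2d)$ converges to $\nu_\gamma$ (Marchenko and Pastur, 1967), so $n^{-1}\mathbb E\operatorname{tr}H\to h$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

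**Gaussian identities.** Put $\xi=(y-X\theta)/\sigma$, $h_i=H_{ii}$, $\rho_i=\sqrt{1-h_i}$, $\rho=\sqrt{1-h}$ and $t=\sqrt{2\log n}$.

Under $p_0$, the vector $\xi$ is Gaussian with covariance $H$ and means $\rho_iz_i$. The density $p_j$ is proportional to $p_0e^{\xi_j^2/2}$. Completing the square gives

$$\mu_i=\frac{\rho_ie^{-z_i^2/2}}{\sqrt{2\pi\sigma^2}},\qquad W_i=\rho_ie^{(\xi_i^2-z_i^2)/2},\qquad\frac{q_{mix}}{p_0}=\frac1T\sum_{j=1}^ne^{\xi_j^2/2}, \tag{10}$$

where $T=\sum_j\rho_j^{-1}e^{z_j^2/2}$. It also shows that, under $p_j$ with $j\ge1$,

$$\xi_i\sim N\big(\rho_iz_i+H_{ij}z_j/\rho_j,\ \ h_i+H_{ij}^2/\rho_j^2\big). \tag{11}$$

We write $q(A)=\int_Aq\,d\theta$, and similarly for the $p_j$. By Cauchy–Schwarz,

$$AV_i(q)\ge\frac{(p_i(A)-p_0(A))^2}{q(A)}. \tag{12}$$

Let $B_i=\{|\xi_i-\rho_iz_i|\le\sqrt{h_i}\}$. Under $p_i$, the variance of $\xi_i$ is $h_i/\rho_i^2$. With $\Phi$ the standard normal distribution function, we therefore have, for large $n$,

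$$p_0(B_i)-p_i(B_i)\ge2\{\Phi(1)-\Phi(\rho_i)\}\ge c_h>0. \tag{13}$$

Since $D\ge n^{-1}\sum_i|p_i-p_0|$, this implies $V_*\ge c_h^2$.

*Proof of Theorem 3.3.1.* When $h\le1/4$, all the lower bounds follow from $V_*\ge c_h^2$ and (4). The remaining bounds use three facts.

*Exponential moments.* When $y$ has its marginal law and $\theta\sim p_0$, the pair $(\theta,y)$ follows (6). Hence $\xi\sim N(0,I)$, and its conditional mean $(\rho_iz_i)_i$ has law $N(0,I-H)$. The $z_i$ are thus standard Gaussian, with correlations tending uniformly to zero. Each pair $(\xi_i,z_i)$ is standard bivariate Gaussian with correlation $\rho_i$. For $\alpha,\beta>0$, a two-dimensional Gaussian integral gives

$$\mathbb E\,e^{(\alpha\xi_i^2-\beta z_i^2)/2}=(1-\alpha+\beta-\alpha\beta h_i)^{-1/2}, \tag{14}$$

whenever the expression in parentheses is positive.

*A typical event.* With probability tending to one,

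$$\max_i|z_i|\le t,\qquad T\le nt^2. \tag{15}$$

The first bound follows from $\mathbb P(|z_i|>t)\le1/(nt)$. The second then follows from Markov's inequality, because $\mathbb E[e^{z_i^2/2}\mathbf 1\{|z_i|\le t\}]\le t$.

*Maxima.* Consider $N$ jointly Gaussian standard variables $Z_i$ with correlations at most $\epsilon$. As $N\to\infty$ and $\epsilon\to0$,

$$\max_iZ_i\big/\sqrt{2\log N}\to1\quad\text{in probability}, \tag{16}$$

uniformly over their covariance matrices. The upper bound is a union bound. For the lower bound, the inequality of Slepian (1962) says that increasing the correlations, with variances fixed, makes the maximum stochastically smaller. It therefore suffices to consider $\sqrt\epsilon\,G_0+\sqrt{1-\epsilon}\,G_i$ with independent standard Gaussian $G_0,\dots,G_N$, for which the claim is immediate.

Fix $x\in(0,1)$ and divide the indices into blocks of size $\lceil n^{x^2}\rceil$, discarding any remainder. By (16), there is $\epsilon_n\to0$ such that each block maximum of $z$ lies within $\epsilon_nt$ of $xt$, except with probability $\epsilon_n$. By Markov's inequality, this holds for at least half the blocks, except with probability $2\epsilon_n$. Taking their maximizers gives a set $J$, depending only on $y$, with

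$$|J|=n^{1-x^2+o(1)},\qquad z_i=(x+o(1))t\ \text{ uniformly for }i\in J. \tag{17}$$

*Part (a), upper bound.* Take $r\in(1,2]$ with $r^2h<1$. Equations (10) and (14), with $\alpha=\beta=r$, show that $\mathbb EM_r$ is bounded. By (9), $V_*=O_P(n^{2/r-1})$. Let $r$ increase to $\min\{2,h^{-1/2}\}$. The exponent tends to $\max\{2\sqrt h-1,0\}=\Delta/(1+2\sqrt h)$.

*Part (a), lower bound.* Let $h>1/4$, take $x^2=(1-\sqrt h)/2$, and fix data satisfying (17). Apply (16) under $p_0$ to the variables $(\xi_i-\rho_iz_i)/\sqrt{h_i}$, $i\in J$. With $p_0$-probability tending to one,

$$\frac1t\max_{i\in J}\xi_i=\rho x+\sqrt{h(1-x^2)}+o(1)=\sqrt{\frac{1+\sqrt h}2}+o(1).$$

On this event, (10) gives $\max_iW_i\ge n^{\sqrt h-o(1)}$. Consequently,

$$\sqrt{V_*}\ge n^{-1/2}\,\mathbb E_0\max_i|W_i-1|\ge n^{\sqrt h-1/2-o(1)}.$$

*Part (b), upper bound.* Fix $s$ with $\Delta/(1+2h)<s<1$. Then

$$\sum_je^{\xi_j^2/2}\ge\max\{n,e^{\xi_i^2/2}\}\ge n^{1-s}e^{s\xi_i^2/2}.$$

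On (15), equation (10) and the bound $(W_i-1)^2\le1+W_i^2$ yield

$$\overline{AV}^{(mix)}\le t^2\Big(1+n^s\cdot\frac1n\sum_i\mathbb E_0\,e^{((2-s)\xi_i^2-2z_i^2)/2}\Big).$$

By (14), the last average has bounded expectation over $y$, because $1-4h+s(1+2h)>0$. Thus $\overline{AV}^{(best)}\le\overline{AV}^{(mix)}=O_P(n^s\log n)$. Now let $s$ decrease to $\Delta/(1+2h)$.

*Part (b), lower bound.* Let $h>1/4$, take $x=\rho/(1+2h)$, and fix data satisfying (15) and (17). For $i\in J$, put

$$A_i=\{t\le\xi_i\le t+1\},\qquad\zeta=\frac{(1-\rho x)^2}h=\frac{9h}{(1+2h)^2}.$$

Under every $p_j$ with $j\ne i$, including $j=0$, the variable $\xi_i$ has mean $(\rho x+o(1))t$ and variance $h+o(1)$. This follows from (11), (15) and (H). On $A_i$, we have $W_i=n^{1-x^2+o(1)}$. Hence, uniformly in $i\in J$ and $j\ne i$,

$$p_j(A_i)=n^{-\zeta+o(1)},\qquad p_i(A_i)=n^{1-x^2-\zeta+o(1)}.$$

It follows that $\sum_{i\in J}p_j(A_i)\le n^{1-x^2-\zeta+o(1)}$ uniformly in $j$. The same bound then holds for every mixture $q$. By (12) and Cauchy–Schwarz,

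$$\overline{AV}(q)\ge\frac{\big(\sum_{i\in J}\{p_i(A_i)-p_0(A_i)\}\big)^2}{n\sum_{i\in J}q(A_i)}\ge n^{2-3x^2-\zeta-o(1)},$$

uniformly in the mixture weights. Since $3x^2+\zeta=3/(1+2h)$, the exponent is $(4h-1)/(1+2h)$.

*Part (c).* For $h_i<1/2$, Gaussian integration gives

$$AV_i^{(post)}+1=\mathbb E_0W_i^2=\frac{\rho_i^2}{\sqrt{1-2h_i}}\exp\Big\{\frac{h_iz_i^2}{1-2h_i}\Big\}.$$

Put $\omega=2h/(1-2h)$. On (15), the average of the right side is $n^{-1+o(1)}\sum_ie^{\omega z_i^2/2}$.

If $\omega\le1$, the sum is at most $T\le nt^2$. If $\omega>1$, it is at most $Tn^{\omega-1}\le n^\omega t^2$, and at least $n^{\omega-o_P(1)}$ by (16). Finally, $\max\{\omega-1,0\}=\Delta/(1-2h)$. ∎

*Proof of Proposition 3.3.2.* Let $E=\{\max_j|\xi_j-\rho_jz_j|\le t\}$. A union bound gives $p_0(E)\to1$. Since $t=o(z_*)$, on $E$ we have $\max_j|\xi_j|\le(\rho+o(1))z_*$. Also $T\ge e^{z_*^2/2}$. By (10),

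$$q_{mix}(E)\le n\exp\{(\rho^2-1+o(1))z_*^2/2\}=\exp\{-(h/2-o(1))z_*^2\}.$$

By (13), $p_0(B_i\cap E)-p_i(B_i\cap E)\ge c_h/2$ for all $i$ and large $n$. Apply (12) with $A=B_i\cap E$. ∎

*Proof of Proposition 3.3.3.* We use the Bakry–Émery and Herbst bound (Ledoux, 2001, Chapter 5). It states that if $p_0$ is a log-concave function times a Gaussian density with covariance $\Sigma$, and $F$ is $b$-Lipschitz for the norm $(\theta^T\Sigma^{-1}\theta)^{1/2}$, then

$$\mathbb E_0e^F\le\exp(\mathbb E_0F+b^2/2).$$

Each $\log W_i$ is $b$-Lipschitz with $b=\beta s$. Since $\mathbb E_0W_i=1$, this bound and Jensen's inequality give $-b^2/2\le\mathbb E_0\log W_i\le0$.

Applying the bound to $-\log W_j$ and to $2\log W_i-\log W_j$ now gives $\mathbb E_0[1/W_j]\le e^{b^2}$ and $\mathbb E_0[W_i^2/W_j]\le e^{5b^2}$. By convexity of the reciprocal,

$$AV_i^{(mix)}=\mathbb E_0\frac{(W_i-1)^2}{\sum_j\pi_jW_j}\le\sum_j\pi_j\,\mathbb E_0\frac{1+W_i^2}{W_j}\le2e^{5b^2}.$$

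The inequality for $V_*$ follows from (4). ∎

## S.4 Proof of Proposition 4.1

As in Section S.1, failure of step (ii) contributes at most $n^2S^{-5}$ to the mean squared error for large $S$. Otherwise all $c_i\in[1/\kappa,\kappa]$. The ratio estimated in the last round is $\nu=1/\bar c$, and

$$\hat\psi-\psi=n\log(\hat\nu/\nu)-n\Big(\log\bar c-\frac1n\sum_i\log c_i\Big).$$

Each $\log c_i$ lies in $[-\delta,\delta]$. By Jensen's inequality and Hoeffding's lemma, the term in parentheses lies in $[0,\delta^2/2]$. It is negligible because $S\delta^4\to0$.

Lemma S.1 applies to the pair $(f_0,\bar f)$, since the guess $1$ is within a factor $\kappa$ of $\nu$. For this pair, $v$ is replaced by

$$\int\Big|\frac1n\sum_i\frac{c_i}{\bar c}\,p_i-p_0\Big|\,d\theta\le\frac{\sqrt{V_\psi}}n+\kappa^2-1.$$

The last round uses at least $S/\kappa$ draws, and $\delta\to0$. This proves the upper bound.

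For the lower bound, apply Lemma S.3 with $k=1$ and $\phi=\operatorname{sgn}\sum_i(p_0-p_i)$, taking $\Psi$ to be the sum over $i$ of (8). Then $\Psi'(0)=\sqrt{V_\psi}$. Let $S\to\infty$, and then shrink the parameter interval to $\{0\}$. ∎
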